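# Sparse Linear Discriminant Analysis Without Bad Stationary Points

Claude

*Autonomous unpublished manuscript*

## Abstract

Sparse linear discriminant analysis (LDA) seeks a projection that separates $K$ classes using only $D$ of $p$ features. Non-convex penalties give very sparse projections, but their local minima are poorly understood. Wu, Wipf and Yun showed that optimal scoring with a relevance vector machine (RVM) penalty has a single stationary point, provided the data are noiseless, $D<K$, and a conditioning bound holds. We remove the first two restrictions for Gaussian classes by replacing the optimal scoring criterion with Wilks' lambda. With a logarithmic penalty, every stationary point has error of order $\kappa D(K+\log(p/D))/N$ from $N$ samples, where $\kappa$ is the variance inflation of the relevant features. The error is measured relative to the optimal residual covariance, so the guarantee is uniform over class separations. For noiseless data and $K\gtrsim\log(ep/D)$, spurious stationary points disappear at $N=(1+\epsilon)\kappa D$. For uncorrelated features this is within a factor $1+\epsilon$ of the identifiability limit, and below the range where restricted strong convexity holds. The error bound also extends to the RVM penalty itself.

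## 1 Introduction

LDA assigns an observation to one of $K$ classes after projecting it onto $L=K-1$ directions. Suppose we have $N+1$ labeled samples of $p\ge N$ features. Centering removes one degree of freedom, so we express centered data in an orthonormal basis of $\mathbb R^N$. This gives an $N\times p$ design $X$ with columns $x_j$. Let the columns of the $N\times L$ matrix $Z$ span the centered class indicators, with $Z^\top Z=NI$.

Optimal scoring regresses $Z$ on $X$ (Hastie et al., 1995). Give feature $j$ a weight $\gamma_j\ge0$, and write $\Gamma=\operatorname{diag}(\gamma)$ and $\|\beta\|_\gamma^2=\sum_j\beta_j^2/\gamma_j$. Here $\beta_j$ must vanish when $\gamma_j=0$. The residual matrix $R(\gamma)=Z^\top(I+X\Gamma X^\top)^{-1}Z$ satisfies

$$\theta^\top R(\gamma)\theta=\min_\beta\ \|Z\theta-X\beta\|^2+\|\beta\|_\gamma^2. \tag{1}$$

The minimizer is $B_\gamma\theta$, where $B_\gamma=\Gamma X^\top(I+X\Gamma X^\top)^{-1}Z$ is the discriminant matrix. The eigenvalues of $R(\gamma)/N$ are $1/(1+\nu_k(\gamma))$, where the $\nu_k(\gamma)$ are the sample Fisher ratios after adding $\Gamma^{-1}/N$ to the within-class covariance.

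Wu et al. (2015) showed that row-sparse optimal scoring amounts to a problem of the form

$$\max_{\gamma\ge0}\ \sum_{k=1}^L h(\nu_k(\gamma))-\lambda z(\gamma), \tag{2}$$

with $h(\nu)\propto\nu/(1+\nu)$ and a concave penalty $z$. They preferred this $h$ to Fisher's $h(\nu)=\nu$, whose growth can overwhelm a sparse penalty. For $z$ they proposed the log-determinant of the RVM (Tipping, 2001). Their aim was to obtain maximal sparsity without bad local minima.

We show that this aim is met by an intermediate choice, $h(\nu)=\log(1+\nu)$. Equivalently, we minimize

$$F(\gamma)=\log\det R(\gamma)+\lambda\sum_{j=1}^p\log(1+\tau\gamma_j),\qquad \gamma\ge0. \tag{3}$$

Up to a constant, the first term is the logarithm of a regularized Wilks' lambda (Wilks, 1932). It corresponds to optimal scoring in which the scores have unit volume but need not be orthonormal.

Section 2 reviews the available guarantees. Section 3 gives the two main theorems. Section 4 turns them into algorithms and treats the RVM penalty. All proofs are in the supplement that follows the references.

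## 2 Limitations of Existing Guarantees

### 2.1 Results on All Stationary Points

Theorem 3 of Wu et al. (2015) concerns noiseless data, $Z=XB^*$, where $B^*$ has $D$ nonzero rows. It gives a single stationary point when $D\le L<N$, $X$ has full spark, and a condition number of the relevant features is below $N/D$. An earlier result assumes orthogonal nonzero rows, which also forces $D\le L$ (Wipf & Rao, 2007). Applications lie far outside this range. In the gene experiments of Wu et al., the row-sparse RVM keeps about 219, 62 and 36 features, with $L=13$, $4$ and $3$ respectively. A recent large-system analysis of the RVM follows a selected branch of stationary points and does not cover all of them (Xiao & Slock, 2026).

For weakly concave penalties, Loh & Wainwright (2015) bound the error of every stationary point. They require restricted strong convexity that outweighs the concavity of the penalty, a side constraint, and a penalty level matched to the noise. For Gaussian designs, such a condition needs $N\gtrsim D\log(p/D)$. Additional classes do not relax it, because it must also hold for rank-one perturbations.

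### 2.2 Results on Particular Estimators

Group Lasso optimal scoring has fast rates in absolute error (Gaynanova, 2020). The minimax rate for row-sparse regression with unit noise is $D(L+\log(ep/D))/N$ (Lounici et al., 2011). An absolute bound says little about a well-separated direction, whose residual variance can be much smaller than the bound.

For noiseless data, greedy methods that whiten the residual benefit from additional responses (Davies & Eldar, 2012; Blanchard & Davies, 2012; Kim et al., 2019). Message passing with James–Stein shrinkage approaches $N=D$ on independent Gaussian designs as $L$ grows, while the group Lasso stalls near $N=2D$ (Dey & Donoho, 2025). These results describe specific algorithms. For the rank-aware penalty of Petrosyan et al. (2023), exact recovery is proved for the global minimizer when $D=L$. To our knowledge, no objective has been shown to be free of spurious stationary points when $L\ll D$ and $N\ll D\log(p/D)$.

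## 3 Reexamining the Criterion

We use the standard LDA model of Gaussian classes with a common covariance $\Sigma_w$, which may be singular. The class sizes are arbitrary. Thus

$$X=ZM^\top+G_0\Sigma_w^{1/2}, \tag{4}$$

where $G_0$ has independent standard Gaussian entries and $MM^\top$ is the between-class covariance. We assume that $\Sigma=MM^\top+\Sigma_w$ is positive definite with unit diagonal.

The optimal discriminant matrix is $B^*=\Sigma^{-1}M$. Its rows $b_j^\top$ vanish outside a set $S$ of size $D\ge1$. Put

$$\kappa=\|(\Sigma^{-1})_{SS}\|\ge1,\qquad \ell=\log(ep/D),\qquad \Psi=I-M^\top\Sigma^{-1}M.$$

Unmarked matrix norms are spectral norms. The irrelevant features may be arbitrarily correlated among themselves. The eigenvalues of $\Psi$ are $1/(1+\nu_k^*)$, where the $\nu_k^*$ are the optimal population Fisher ratios. The noiseless case is $\Psi=0$.

### 3.1 General Case

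A matrix $B$ has population residual covariance $\Psi+\Delta$, where $\Delta=(B-B^*)^\top\Sigma(B-B^*)$. We measure its error by

$$\mathcal E(B)=\operatorname{tr}\left[(\Psi+\Delta)^{-1}\Delta\right]\in[0,L]. \tag{5}$$

This sums, over directions, the fraction of the residual variance that could have been avoided. The inverse exists for every $B_\gamma$.

If $\mathcal E(B)\le\eta<1$, then $\Psi\succeq(1-\eta)(\Psi+\Delta)$. The best linear prediction of the scores from $B^\top x$ has residual covariance at most $\Psi+\Delta$. Hence the population Fisher ratios $\hat\nu_k$ of the projection satisfy $1+\hat\nu_k\ge(1-\eta)(1+\nu_k^*)$ for every $k$, however large or unequal the $\nu_k^*$ are.

Define

$$U=Z-XB_\gamma,\qquad g_j=\|R^{-1/2}U^\top x_j\|^2,\qquad w_j=\frac1{\gamma_j+1/\tau},\qquad d(\gamma)=\sum_j\frac{\tau\gamma_j}{1+\tau\gamma_j}.$$

The quantity $d(\gamma)=\sum_j\gamma_jw_j$ is a soft count of selected features. Since $\partial_jF=\lambda w_j-g_j$, a point $\gamma\in[0,\infty)^p$ is *stationary* when

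$$g_j\le\lambda w_j\ \text{ for all }j,\quad\text{with equality if }\gamma_j>0. \tag{6}$$

**Theorem 1.** *There is an absolute constant $C$ such that the following holds. Let $\tau=N/2$, $N\ge C(L+\log p)$ and $\lambda\ge C(L+\ell)/N$. With probability at least $1-4/p$, every stationary point of (3) satisfies*

$$\mathcal E(B_\gamma)\le C\kappa D\lambda,\qquad d(\gamma)\le C\kappa D. \tag{7}$$

The smallest admissible $\lambda$ gives the rate $\kappa D(L+\ell)/N$, now in relative error and at every stationary point. The choice $\lambda=C(L+\log(ep))/N$ is always admissible and depends only on the dimensions of the data. No assumption is made on the nonzero rows of $B^*$.

The bound is informative once $N\gtrsim\kappa D(1+\ell/L)$, so additional classes absorb the usual logarithm. When it exceeds one, the bound allows that many poorly estimated directions.

### 3.2 The Noiseless Case

When $\Psi=0$, the desired solution lies at infinity in $\gamma$, where the ridge penalty on the relevant features vanishes. Every finite stationary point is then spurious. Here we can identify the leading constant.

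**Theorem 2.** *Let $\Psi=0$ and $\epsilon\in(0,1/8)$. There is a constant $C_\epsilon$ such that the following holds. Let $\tau=\epsilon N$ and $N\ge C_\epsilon(L+\log p)$, and suppose that $m=L/\lambda$ satisfies*

$$\frac{\kappa D}{1-4\epsilon}\ \le\ m\ \le\ \min\left\{(1-2\epsilon)N,\ \frac{NL}{C_\epsilon\ell}\right\}. \tag{8}$$

*With probability at least $1-2/p$, the objective (3) has no stationary point. If in addition any $L$ rows of $B^*$ indexed by $S$ are linearly independent, the reweighted algorithm of Section 4.1 returns $B^*$ exactly from every initialization. This $B^*$ is the unique maximally row-sparse solution of $XB=Z$.*

The interval (8) is nonempty when

$$N\ge\max\left\{\frac{\kappa D}{1-6\epsilon},\ 2C_\epsilon\,\kappa\,\frac DL\log\frac{ep}D\right\}.$$

For $L\ge2C_\epsilon\ell$ only the first term matters. It has the same form as the condition of Wu et al., namely a measure of collinearity below $N/D$. But the requirement $L\ge D$ has become $L\gtrsim\log(ep/D)$, which is a constant when $p=O(D)$.

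For $\Sigma=I$ the leading constant cannot be improved, since any $N$ independent columns fit $Z$ exactly. For $K=2$ we recover the usual compressed sensing order.

### 3.3 Why the Landscape Is Benign

With so few samples, a badly chosen $\gamma$ can overfit some class contrasts almost perfectly. The next result shows that it can overfit only a few.

Let $V_\gamma=\sum_{j\in S}w_jb_jb_j^\top$, which measures the signal that $\gamma$ has not yet admitted. We say that an inequality holds *off $r$ directions* if it holds on a subspace of codimension at most $r$.

**Proposition 1.** *For $\epsilon\in(0,1)$ there are $C_\epsilon,c_\epsilon>0$ such that the following holds. Let $\tau\ge\epsilon N$ and $N\ge C_\epsilon(L+\log p)$. With probability at least $1-2/p$, all columns satisfy $\|x_j\|^2\le9N$, and for every $\gamma\in[0,\infty]^p$ with $\tau+d(\gamma)\le(1-\epsilon)N$,*

$$\|Z\theta-X\beta\|^2+\|\beta\|_\gamma^2\ \ge\ (1-\epsilon)\,\theta^\top\!\left(\tau\Psi+\kappa^{-1}V_\gamma\right)\theta+c_\epsilon N\|B^*\theta-\beta\|_\Sigma^2 \tag{9}$$

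*holds off $C_\epsilon(d(\gamma)+D)\ell/N$ directions in the space of pairs $(\theta,\beta)$. Here $\|v\|_\Sigma^2=v^\top\Sigma v$.*

In words, each exceptional direction costs about $N$ in log-probability, while the choice of $\gamma$ supplies only about $d(\gamma)\ell$. The gradient of $\log\det R$ gives equal weight to all $L$ whitened directions. A few exceptions therefore cannot cancel the descent that the others provide.

## 4 Algorithms

### 4.1 General Descent Algorithms

Throughout, $m=L/\lambda$.

**Local search.** Repeat the following moves until neither applies.

- If $g_j>2\lambda w_j$ for some $j$, add $1/(54w_j)$ to $\gamma_j$.
- If $\lambda d(\gamma)>2\sum_j\gamma_jg_j+\lambda$, halve $\gamma$.

**Reweighting.** With $R$ and $w$ evaluated at the current point, compute

$$\gamma^+\in\arg\min_{\gamma'\ge0}\ \operatorname{tr}\left[R^{-1}R(\gamma')\right]+\lambda\sum_jw_j\gamma'_j. \tag{10}$$

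By (1) this is a convex weighted group Lasso with responses $ZR^{-1/2}$, in the style of Wipf & Nagarajan (2010). Whenever $d(\gamma)>m$, including at initialization, scale $\gamma$ down until $d(\gamma)=m$.

To finish, let $T$ index the $\lceil m\rceil$ largest weights, and solve $XB=Z$ on the features with $x_j\in\operatorname{span}[Z,X_T]$. This last step is subspace-augmented MUSIC (Lee et al., 2012).

Iteration counts depend logarithmically on one condition number. Let $\Pi_T$ project onto the span of $X_T$. Let $\sigma$ be the least nonzero value of $\lambda_{\min}(Z^\top(I-\Pi_T)Z)$ over $|T|=\lceil m\rceil$, or $N$ if there is none. Put $\chi=N(1+\lceil m\rceil\|X\|^2/\tau)/\sigma$.

**Proposition 2.** *The following hold with the probabilities stated in the respective theorems.*

*(a) In the setting of Theorem 1 with $\Psi\succ0$, the objective attains its minimum. Local search from any $\gamma^0$ stops within $108(F(\gamma^0)-F(0)+L\log\chi)/\lambda$ moves, at a point satisfying (7).*

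*(b) In the setting of Theorem 2, each reweighting step lowers $F$ by at least $\epsilon^2L/4$. At any point with $d(\gamma)\le m$ and $F(\gamma)<F(0)-L\log\chi$, the set $T$ contains the support of a nonzero discriminant vector $B^*\theta$. Under the row independence assumption, the finishing step then returns $B^*$.*

### 4.2 Special Case: The RVM Penalty

Consider the RVM model in which the $L$ responses have an unknown covariance, as in Zhang & Rao (2011), here shared by the noise. Maximizing the evidence over that covariance leaves

$$F_{\rm RVM}(\gamma)=\log\det R(\gamma)+\lambda\log\det(I+X\Gamma X^\top)$$

with $\lambda=L/N$. Raising $\lambda$ makes every stationary point accurate.

**Theorem 3.** *Let $\kappa_0=\|\Sigma^{-1}\|$, $N\ge C(L+\log p)$ and $\lambda\ge C\kappa_0(L+\ell)/N$, for an absolute constant $C$. With probability at least $1-4/p$, every stationary point of $F_{\rm RVM}$ satisfies $\mathcal E(B_\gamma)\le C\kappa D\lambda$. In particular, there is no stationary point if $\Psi=0$ and $C\kappa D\lambda<L$.*

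For bounded $\kappa_0$ and $L\gtrsim\ell$, this $\lambda$ is a constant multiple of the Bayesian value.

## 5 Conclusion

For Gaussian classes, sparse LDA can use a strongly concave penalty without acquiring bad stationary points. The guarantee covers any class separation and many more relevant features than classes. Without noise, it extends to the identifiability limit for uncorrelated features.

The results have limits. The theorem of Wu et al. allows deterministic designs when $D\le L$, whereas ours use the Gaussian model. Theorems 1 and 2 use different tunings, and we have not optimized the constant in Theorem 1. We report no experiments.

## Supplement: Proofs

### A Preliminaries

For a matrix, $\|\cdot\|_\Sigma^2$ and $\|\cdot\|_\gamma^2$ are summed over columns. Put $G=[Z,G_0]$ and $\omega=\omega(\theta,\beta)=(\theta-M^\top\beta,\,-\Sigma_w^{1/2}\beta)$. Then

$$Z\theta-X\beta=G\omega,\qquad \|\omega\|^2=\theta^\top\Psi\theta+\|B^*\theta-\beta\|_\Sigma^2. \tag{11}$$

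The matrix $U=(I+X\Gamma X^\top)^{-1}Z$ has full column rank, so (11) shows that $\Psi+\Delta\succ0$ for $B=B_\gamma$.

Let $P=U^\top X\Gamma X^\top U$. Then $\theta^\top P\theta=\|B_\gamma\theta\|_\gamma^2$, and

$$R=U^\top U+P,\qquad \sum_j\gamma_jg_j=\operatorname{tr}(R^{-1}P)<L. \tag{12}$$

For scalars, with $a>0$,

$$a(v-\beta_j)^2+\beta_j^2/\gamma_j\ge v^2/(\gamma_j+1/a). \tag{13}$$

Since $\|v\|_\Sigma^2\ge\|v_S\|^2/\kappa$ for vectors $v$, and $\kappa\ge1$, this gives

$$\tau\|B^*\theta-\beta\|_\Sigma^2+\|\beta\|_\gamma^2\ge\kappa^{-1}\theta^\top V_\gamma\theta. \tag{14}$$

We use three standard facts. The first two are in Davidson & Szarek (2001), and the third is the comparison inequality of Gordon (1988).

1. A 1-Lipschitz function of a standard Gaussian vector exceeds its mean by $t$ with probability at most $e^{-t^2/2}$.
2. The singular values of an $N\times L$ standard Gaussian matrix lie within $\sqrt L+t$ of $\sqrt N$ with probability at least $1-2e^{-t^2/2}$.
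3. Let the matrix $G'$ with $N$ rows, the scalar $\xi_0$, and the vectors $\xi_1\in\mathbb R^N$ and $\xi_2$ be independent and standard Gaussian. For compact $\mathcal K$ and continuous $\psi$,
$$\Pr\{\|G'v\|+\xi_0\|v\|\ge\psi(v)\ \forall v\in\mathcal K\}\ \ge\ \Pr\{\|\xi_1\|\|v\|+\xi_2^\top v\ge\psi(v)\ \forall v\in\mathcal K\}.$$

### B Proof of Proposition 1

Let $\delta=\epsilon/100$ and $\eta=\delta^4$. In this section, constants depend only on $\epsilon$. Write $\mathcal L_\gamma(\theta,\beta)$ for the left side of (9).

Each $\|x_j\|$ is at most $\sqrt N$ plus the norm of a standard Gaussian vector. So the column bound fails with probability at most $pe^{-N/2}\le1/p$.

**Step 1: one fixed matrix.** Fix a matrix $A$ with $L+p$ rows, and $u\ge1$. We claim that with probability at least $1-e^{-u}$,

$$\|GAy\|\ge(1-4\delta)\sqrt N\|Ay\|-(1+\delta)\|A\|_F\|y\|\quad\text{off }Cu/N\text{ directions.} \tag{15}$$

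As in Raskutti et al. (2010), we start from Gordon's inequality. Take $\mathcal K=\{Ay:\|y\|=1\}$ and $\psi(v)=(1-\delta)\sqrt N\|v\|-(1+\delta)\|A\|_F$. By Markov's inequality, $\|A^\top\xi_2\|\le(1+\delta)\|A\|_F$ with probability at least $1.8\delta$. For $N\ge C$, the right side in Fact 3 is therefore at least $\delta$. Also $\Pr\{\xi_0>\delta\sqrt N\}\le\delta/4$.

Let $\mathcal W$ be an independent $L\times L$ standard Wishart matrix with $N$ degrees of freedom. By rotation invariance, the Gram matrix of $[Z(\mathcal W/N)^{1/2},G_0]$ has the law of $G'^\top G'$. By Fact 2, this matrix is within $\delta\sqrt N$ of $G$ in spectral norm, except with probability $\delta/4$. Hence the set $\mathcal A$ of matrices $G_0$ for which (15) holds for all $y$, with $3\delta$ in place of $4\delta$, has probability at least $\delta/2$.

The Frobenius distance to $\mathcal A$ is 1-Lipschitz. By Fact 1 its mean is at most $\sqrt{2\log(2/\delta)}$, and its square is at most $Cu$ with probability at least $1-e^{-u}$. The difference between $G_0$ and a nearest point of $\mathcal A$ then has at most $Cu/(\delta^2N)$ singular values above $\delta\sqrt N$. Requiring the last $p$ coordinates of $Ay$ to be orthogonal to the corresponding right singular vectors proves (15).

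**Step 2: one fixed $\gamma$.** Suppose $\tau+d(\gamma)\le(1-\epsilon/2)N$. Restrict $\beta$ to the support of $\gamma$, and put $J=\tau\Sigma+\Gamma^{-1}$ on that support. Completing the square gives deterministic matrices $\bar B$ and $\bar R$ with

$$\tau\|\omega\|^2+\|\beta\|_\gamma^2=\theta^\top\bar R\theta+\|J^{1/2}(\beta-\bar B\theta)\|^2.$$

Set $y_1=(\delta\bar R)^{1/2}\theta$ and $y_2=J^{1/2}(\beta-\bar B\theta)$.

Since $\tau\|\omega(\theta,\bar B\theta)\|^2\le\theta^\top\bar R\theta$, we can write $\omega(\theta,\bar B\theta)=A_1y_1$ with $\tau\|A_1\|_F^2\le L/\delta$. Likewise $\omega(0,\beta-\bar B\theta)=A_2y_2$, where

$$\tau\|A_2\|_F^2=\operatorname{tr}(\tau\Sigma J^{-1})=\sum_{\gamma_j>0}\left(1-\frac{(J^{-1})_{jj}}{\gamma_j}\right)\le d(\gamma),$$

because $(J^{-1})_{jj}\ge1/J_{jj}$. Thus $\omega=Ay$ with $A=[A_1,A_2]$ and $\tau(1+\|A\|_F^2)\le(1-\epsilon/3)N$.

Where (15) holds, the Cauchy–Schwarz inequality gives

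$$\|G\omega\|^2+\|y\|^2\ge\frac{(1-4\delta)^2N\|\omega\|^2}{(1+\delta)^2(1+\|A\|_F^2)}\ge(1+2\delta)\tau\|\omega\|^2.$$

Substitute $\|y\|^2=\tau\|\omega\|^2+\|\beta\|_\gamma^2-(1-\delta)\theta^\top\bar R\theta$, and bound $\bar R$ using (11) and (14). Off $Cu/N$ directions we obtain

$$\mathcal L_\gamma\ge(1-\delta)\theta^\top(\tau\Psi+\kappa^{-1}V_\gamma)\theta+2\delta\tau\|\omega\|^2. \tag{16}$$

**Step 3: all lattice points.** Consider the grid on which each $\tau\gamma_j$ is either $\infty$ or a multiple of $\eta$ in $[0,1/\eta]$. A grid point with $d(\gamma)\le k$ has at most $2k/\eta$ nonzero entries. For integers $k\ge D$ there are thus at most $e^{Ck\ell}$ such points.

Apply Step 2 with $u=(C+1)k\ell$ to each of them that meets its hypothesis. The total failure probability is at most $\sum_{k\ge D}e^{-k\ell}\le1/p$. So we may assume that (16) holds at all these grid points, off $C(d(\gamma)+D)\ell/N$ directions. From now on the data are fixed.

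Let $\gamma'$ be finite, with every $\tau\gamma'_j$ a multiple of $\eta$, and suppose $\tau+(1+\eta)d(\gamma')\le(1-\epsilon/2)N$. Replacing the entries with $\tau\gamma'_j>1/\eta$ by $\infty$ gives a grid point, and multiplies $d$ by at most $1+\eta$. For a replaced index $j\in S$, (13) gives

$$\frac{\delta\tau}\kappa(b_j^\top\theta-\beta_j)^2+\frac{\beta_j^2}{\gamma'_j}\ge\frac{(b_j^\top\theta)^2}{\kappa\gamma'_j(1+\eta/\delta)}\ge\frac{1-\delta}\kappa\,w_j(\gamma')(b_j^\top\theta)^2.$$

Spending half of the last term of (16) in this way shows that, off $C(d(\gamma')+D)\ell/N$ directions,

$$\mathcal L_{\gamma'}\ge(1-\delta)\theta^\top(\tau\Psi+\kappa^{-1}V_{\gamma'})\theta+\delta\tau\|\omega\|^2. \tag{17}$$

**Step 4: all $\gamma$.** We use a subspace version of Maurey's rounding argument (Pisier, 1981). Let $\gamma$ be finite, write $d=d(\gamma)$, and suppose $\tau+d\le(1-\epsilon)N$. Put

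$$\Phi(\theta,\beta)=(1-2\delta)\theta^\top(\tau\Psi+\kappa^{-1}V_\gamma)\theta+\delta\tau\|\omega\|^2.$$

Suppose $\mathcal L_\gamma-(1-10\delta)\Phi$ is negative definite on a subspace of dimension $q\ge1$. Choose a $\Phi$-orthonormal basis $(\theta_i,\beta_i)$ of it. Then $\|\beta_i\|_\gamma^2\le1$.

Round each $\tau\gamma_j$ independently and without bias to an adjacent multiple of $\eta$, obtaining $\gamma'$. Then $\operatorname{Var}\gamma'_j\le\eta\gamma_j/\tau$ and $V_{\gamma'}\succeq(1-\delta)V_\gamma$. On the support of $\gamma$ put $\beta'_{ij}=\beta_{ij}\gamma'_j/\gamma_j$. We have

$$\mathbb E\|\beta'_i\|_{\gamma'}^2=\|\beta_i\|_\gamma^2,\qquad \mathbb E\left[\|X(\beta'_i-\beta_i)\|^2+\tau\|\beta'_i-\beta_i\|_\Sigma^2\right]\le10\eta/\epsilon.$$

By concavity $\mathbb E\,d(\gamma')\le d$. As $d(\gamma')$ is a sum of independent terms in $[0,1]$, its variance is also at most $d$. The inequalities of Markov and Chebyshev now give:

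- $\sum_i\|\beta'_i\|_{\gamma'}^2\le\sum_i\|\beta_i\|_\gamma^2+\delta q$, with probability at least $\delta/(1+\delta)$;
- $\sum_i\left[\|X(\beta'_i-\beta_i)\|^2+\tau\|\beta'_i-\beta_i\|_\Sigma^2\right]\le\delta^2q$, except with probability $\delta/10$;
- $d(\gamma')\le d+2\sqrt{d/\delta}$, except with probability $\delta/4$.

Fix a rounding with all three properties. For $N\ge C$, (17) applies. It gives $\mathcal L_{\gamma'}\ge\Phi$ off $r$ directions, for an integer $r\le C(d+D)\ell/N$.

Suppose $q>r$. Rotate the basis so that the first $q-r$ pairs $(\theta_i,\beta'_i)$ satisfy this inequality. The sums above are unchanged. The triangle inequality then yields

$$\sqrt{q-r}-\delta\sqrt q\le\Big(\sum_{i\le q-r}\Phi(\theta_i,\beta'_i)\Big)^{1/2}\le\Big(\sum_{i\le q}\mathcal L_{\gamma'}(\theta_i,\beta'_i)\Big)^{1/2}\le\sqrt{(1-9\delta)q}+\delta\sqrt q.$$

Hence $\sqrt{1-r/q}\le1-2.5\delta$. In all cases, therefore, $q\le r/\delta$. So $\mathcal L_\gamma\ge(1-10\delta)\Phi$ off $r/\delta$ directions, which implies (9).

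Infinite entries follow by taking limits, since the number of negative eigenvalues cannot increase in a limit. ∎

### C Proofs of Theorems 1 and 3

Here $\tau=N/2$ and constants are absolute. We use Proposition 1 with $\epsilon=1/8$, so it covers all $\gamma$ with $d(\gamma)\le3N/8$.

Let $E=Z-XB^*$. By (11) and polar decomposition, $\omega(\theta,B^*\theta)=O\Psi^{1/2}\theta$ for a partial isometry $O$ with $L$ columns. Its range is orthogonal to every $\omega(0,\beta)$, because $\Sigma B^*=M$. Put $\Xi=X^\top GO$, so that $X^\top E=\Xi\Psi^{1/2}$.

**Lemma 1.** *With probability at least $1-2/p$, we have $E^\top E\preceq2N\Psi$, and for all $\gamma\in[0,\infty]^p$ and all $p\times L$ matrices $H$,*

$$\langle\Xi,H\rangle^2\le C(d(\gamma)+D)(L+\ell)\left(\tau\|H\|_\Sigma^2+\|H\|_\gamma^2\right).$$

*Proof.* Let $\Pi$ project onto the span of the first $L$ coordinates and the range of $O$. In a suitable basis, $G\Pi$ consists of $Z$ and at most $L$ Gaussian columns. By Facts 1 and 2, with probability at least $1-1/p$,

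$$\|\Pi(G^\top G-NI)\Pi\|\le C\sqrt{N(L+\log p)}\le N.$$

This gives $\|GO\|^2\le2N$ and the first claim.

For a set $T$, write $X_T\Sigma_{TT}^{-1/2}=GO_T$. The columns of $O_T$ are orthonormal and orthogonal to $O$. Hence

$$\Sigma_{TT}^{-1/2}\Xi_T=O_T^\top\Pi(G^\top G-NI)O+O_T^\top(I-\Pi)G^\top GO.$$

The first term has squared Frobenius norm at most $CN\min(|T|,L)(L+\log p)$. Since $\log p\le\ell+D$, this is at most $CN(|T|+D)(L+\ell)$.

Given $G\Pi$, the second term is a centered Gaussian vector of dimension $|T|L$ with covariance at most $2NI$. Its squared norm is at most $CN(|T|L+u)$, except with probability $e^{-u}$. For $k\ge D$ there are at most $e^{k\ell}$ sets of size at most $k$. Taking $u=2k\ell$ and summing over $k$ shows that, except with further probability $1/p$,

$$\|\Sigma_{TT}^{-1/2}\Xi_T\|_F^2\le CN(|T|+D)(L+\ell)\quad\text{for all }T.$$

Now include each $j$ in $T$ independently with probability $\pi_j=\tau\gamma_j/(1+\tau\gamma_j)$. Form $H'$ by dividing row $j$ of $H$ by $\pi_j$ if $j\in T$, and setting it to zero otherwise. Then $\mathbb EH'=H$, $\mathbb E|T|=d(\gamma)$ and $\mathbb E\,\tau\|H'\|_\Sigma^2=\tau\|H\|_\Sigma^2+\|H\|_\gamma^2$. Consequently

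$$2\langle\Xi,H\rangle-\tau\|H\|_\Sigma^2-\|H\|_\gamma^2\le\mathbb E\|\Sigma_{TT}^{-1/2}\Xi_T\|_F^2/\tau\le C(d(\gamma)+D)(L+\ell).$$

Optimizing the scale of $H$ finishes the proof. ∎

For the rest of this section we work on the events of Proposition 1 and Lemma 1.

**Lemma 2.** *There are absolute constants $C_0$ and $C$ such that the following holds. Let $a\ge1$ and $\lambda\ge C_0a(L+\ell)/N$. If a finite $\gamma$ satisfies*

$$g_j\le18\lambda w_j\ \text{ for all }j,\qquad \lambda d(\gamma)\le a\sum_j\gamma_jg_j+\lambda D, \tag{18}$$

*then $\mathcal E(B_\gamma)\le C\kappa D\lambda$ and $d(\gamma)\le Ca\kappa D$.*

*Proof.* By (12), $d(\gamma)\le aL/\lambda+D$. If $\kappa D\lambda\ge L$, both claims are immediate. Otherwise $k=d(\gamma)+D\le3N/C_0$.

Let $H=B_\gamma-B^*$. Let $\gamma^S$ equal $\infty$ on $S$ and $\gamma$ elsewhere, so that $\|H\theta\|_{\gamma^S}^2\le\theta^\top P\theta$. Apply (9) at $\gamma$ to the pairs $(\theta,B_\gamma\theta)$, and at $\gamma^S$ to the pairs $(0,H\theta)$. On a subspace of $\mathbb R^L$ of codimension $r\le Ck\ell/N$ we get

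$$R\succeq cN\Psi,\qquad \Omega:=H^\top X^\top XH+P\succeq cN\Delta. \tag{19}$$

Let the columns of $Q$ span this subspace, with $Q^\top RQ=I$, and put $t=\operatorname{tr}(Q^\top\Omega Q)$. Since $U=E-XH$ and $B_\gamma^\top X^\top U=P$,

$$t=\langle EQ,XHQ\rangle+\langle X^\top UQ,B^*Q\rangle.$$

For the first term, (19) gives $\|\Psi^{1/2}Q\|^2\le C/N$ and $\tau\|HQ\|_\Sigma^2+\|HQ\|_{\gamma^S}^2\le Ct$. Lemma 1, applied at $\gamma^S$ to $HQQ^\top\Psi^{1/2}$, bounds this term by $C\sqrt{k(L+\ell)t/N}$.

For the second term, $\|Q^\top U^\top x_j\|^2\le g_j\le18\lambda w_j$. By Cauchy–Schwarz the term is at most $\sqrt{18\lambda D\operatorname{tr}(Q^\top V_\gamma Q)}$. By (14) and (19), $\operatorname{tr}(Q^\top V_\gamma Q)\le C\kappa t$. Therefore

$$t+r\le C\kappa D\lambda+Ck(L+\ell)/N\le C\kappa D\lambda+\frac{Ck\lambda}{aC_0}.$$

Since $P\preceq R$, we have $\operatorname{tr}(R^{-1}P)\le t+r$. So (18) gives $k\lambda\le a(t+r)+2D\lambda$. For large $C_0$ these two inequalities imply $t+r\le C\kappa D\lambda$ and $k\le Ca\kappa D$.

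It remains to pass from $R$ to $\Psi$. We have

$$R=U^\top U+P\preceq2E^\top E+2\Omega\preceq4N\Psi+2\Omega.$$

At most $4t$ eigenvalues of $Q^\top\Omega Q$ exceed $1/4$. Discard their eigenvectors. This leaves a subspace of codimension at most $r+4t$ on which $R\preceq8N\Psi$.

By (19), the trace of $\Delta$ in a $(\Psi+\Delta)$-orthonormal basis of that subspace is at most $8N\operatorname{tr}(Q^\top\Delta Q)\le Ct$. Extend the basis to $\mathbb R^L$. Each added vector contributes at most one, so $\mathcal E(B_\gamma)\le Ct+r+4t$. ∎

**Proof of Theorem 1.** Condition (6) implies (18) with $a=1$. ∎

**Proof of Theorem 3.** Let $\mathcal M=X^\top(I+X\Gamma X^\top)^{-1}X$ and $f(\gamma)=\sum_j\gamma_j\mathcal M_{jj}$. Keeping only column $j$ in the inverse gives

$$\mathcal M_{jj}\le(\gamma_j+\|x_j\|^{-2})^{-1}\le18w_j. \tag{20}$$

At a stationary point, $g_j\le\lambda\mathcal M_{jj}$ and $\lambda f(\gamma)=\sum_j\gamma_jg_j<L$. We may assume $\kappa D\lambda<L$, so that $D\le N/32$.

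We claim that every finite $\gamma$ with $d=d(\gamma)\le N/8$ satisfies

$$d\le C_1\kappa_0f(\gamma)+D. \tag{21}$$

Let $\rho=\lfloor(d+D)/4\rfloor$, and let $I_0$ be any set of $2\rho+1\le d+D$ indices. For $v$ supported on $I_0$, we have $v^\top\mathcal Mv=\|X(v-\beta)\|^2+\|\beta\|_\gamma^2$ with $\beta=\Gamma\mathcal Mv$.

Apply (9) to $(0,\beta-v)$, with $\gamma$ set to $\infty$ on $I_0$. There are at most $\rho$ exceptional directions, because $N\ge C\log p$. Using $\Sigma\succeq I/\kappa_0$ and (13), we get

$$v^\top\mathcal Mv\ge\frac{2c}{\kappa_0}\sum_{j\in I_0}w_jv_j^2\quad\text{off }\rho\text{ directions.}$$

Taking a trace shows that the average of $\mathcal M_{jj}/w_j$ over $I_0$ exceeds $c/\kappa_0$. So at most $2\rho$ indices have $\mathcal M_{jj}<cw_j/\kappa_0$. Since each $\gamma_jw_j\le1$, it follows that $f(\gamma)\ge c(d-2\rho)/\kappa_0$. This proves (21).

Suppose a stationary point had $d(\gamma)>N/8$. Scaling it down to $d=N/8$ decreases $f$, so (21) would give $N/8\le C_1\kappa_0L/\lambda+D$. This is false when $C$ is large. Thus (18) holds with $a=\max(1,C_1\kappa_0)$, and Lemma 2 applies.

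Finally, $\Psi=0$ forces $\mathcal E(B_\gamma)=L$, which gives the last assertion. ∎

### D Proofs of Theorem 2 and Proposition 2

We begin with three observations, valid in both settings. In both, $L+\lceil m\rceil+1\le N$.

*Shrinking.* By (12), the derivative of $F(s\gamma)$ in $\log s$ exceeds $\lambda d(s\gamma)-L$. So scaling down to $d=m$ lowers $F$, and every stationary point has $d<m$.

*Injectivity.* The matrix $G$ is almost surely injective on any fixed subspace of dimension at most $N$. Indeed, it is injective on the intersection with $\mathbb R^L\times\{0\}$, and on a complement of that intersection it has a Gaussian density. Hence, almost surely,

$$Z\theta=X\beta\ \text{ and }\ |\operatorname{supp}\beta|\le\lceil m\rceil+1\quad\Longrightarrow\quad\omega(\theta,\beta)=0. \tag{22}$$

*Sublevel sets.* Suppose $d(\gamma)\le m$, and let $T$ index the $\lceil m\rceil$ largest weights. Then $\tau\gamma_j\le\lceil m\rceil$ outside $T$. By (1) and Cauchy–Schwarz,

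$$Z^\top(I-\Pi_T)Z\preceq(1+\lceil m\rceil\|X\|^2/\tau)R(\gamma).$$

If the left side is nonsingular, then $R(\gamma)\succeq(N/\chi)I$. Therefore

$$F(\gamma)<F(0)-L\log\chi\quad\Longrightarrow\quad Z\theta\in\operatorname{span}X_T\ \text{ for some }\theta\ne0. \tag{23}$$

**Proof of Proposition 2(a).** If $\Psi\succ0$, then (11) and (22) rule out the conclusion of (23). With shrinking, this gives $F\ge F(0)-L\log\chi$ everywhere. On $\{d\le m\}$ the term $\log\det R$ is bounded below and the penalty is coercive, so the minimum is attained.

Adding $s=1/(54w_j)$ to $\gamma_j$ changes $F$ by at most

$$\log\left(1-\frac{sg_j}{1+s\mathcal M_{jj}}\right)+\lambda sw_j.$$

By (20), this is at most $-\lambda/36+\lambda/54=-\lambda/108$ when $g_j>2\lambda w_j$.

Next, $R(\gamma/2)\preceq R+P$ by (1). With concavity of the penalty, halving $\gamma$ changes $F$ by at most $\operatorname{tr}(R^{-1}P)-\lambda d(\gamma)/2$. This is below $-\lambda/2$ when that move applies.

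These bounds give the number of moves. At termination (18) holds with $a=2$, so Lemma 2 gives (7). ∎

**Proof of Proposition 2(b) and Theorem 2.** Let $d(\gamma)\le m$. By Proposition 1 and (8), there is a subspace of dimension $L'\ge(1-\epsilon)L$ on which $R\succeq(1-\epsilon)V_\gamma/\kappa$. Let $Q$ span it, with $Q^\top RQ=I$.

Write $R_+$ and $U_+$ for the matrices at any minimizer $\gamma^+$ of (10). Optimality gives $\|R^{-1/2}U_+^\top x_j\|^2\le\lambda w_j$. Since $Z=XB^*$,

$$\operatorname{tr}(Q^\top R_+Q)=\langle X^\top U_+Q,B^*Q\rangle\le\sqrt{\lambda D\operatorname{tr}(Q^\top V_\gamma Q)}\le L'\sqrt{\frac{\kappa D}{(1-\epsilon)^2m}}\le(1-\epsilon)L'.$$

Let $a_1,\dots,a_L$ be the eigenvalues of $R^{-1/2}R_+R^{-1/2}$. The last display shows that the $L'$ smallest have average at most $1-\epsilon$.

Comparing $\gamma^+$ with $\gamma$ in (10) gives $\lambda\sum_jw_j(\gamma_j^+-\gamma_j)\le L-\sum_ka_k$. By concavity of the penalty,

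$$F(\gamma^+)-F(\gamma)\le\sum_k(\log a_k+1-a_k)\le L'\big(\log(1-\epsilon)+\epsilon\big)\le-\epsilon^2L/4.$$

The middle step uses that $\log a+1-a$ is nonpositive, concave, and increasing on $(0,1]$.

A stationary point would have $d<m$ and would itself minimize the convex problem (10). This contradicts the strict decrease, so there is no stationary point.

After finitely many steps, (23) applies. By (22) and (11), $T$ contains the support of some $B^*\theta$ with $\theta\ne0$. This vector is nonzero because $XB^*\theta=Z\theta$.

Under row independence, $B^*\theta$ has at most $L-1$ zeros on $S$. The rows of $B^*$ in $S\setminus T$ are then linearly independent, so

$$\operatorname{col}(B^*)+\mathbb R^T=\mathbb R^{S\cup T}.$$

By (22), $X$ is injective on this space enlarged by any one coordinate. Hence $x_j\in\operatorname{span}[Z,X_T]$ exactly when $j\in S\cup T$, and $B^*$ is the only solution of $XB=Z$ on these features.

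Finally, (22) shows that every solution with at most $D\le m$ nonzero rows equals $B^*$. ∎
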